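\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Converse Lyapunov Theorem for Worst-Case Peaking in Multi-Agent Systems under Jointly Connected Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines what the degree of a Lyapunov function measures in a multi-agent system. We consider $N$ identical linear agents that share the input of a leader and track it through a nonlinear coupling on undirected switching graphs. The peaking factor is the worst amplification of the largest tracking error over all jointly connected topologies, weights and leader motions. Suppose that the system satisfies a quadratic passivity condition, and that the drift matrix and the Jacobians of the coupling form a completely reducible family. We prove that the peaking factor is $N^{1/p^*+o(1)}$, where $p^*$ is the supremum of the degrees of homogeneous single-agent Lyapunov certificates. It is also $O(N^{1/p^*})$, so it is either bounded or grows as a power of $N$. For single integrators, it is bounded exactly when the coupling splits into scalar couplings. For single integrators with a polynomial coupling that is strongly monotone, also at infinity, complete reducibility is not needed for the exponent formula, and a sum-of-squares hierarchy reaches every degree between $2$ and $p^*$. Finally, the exponent is computed for scalar passive second-order agents with a restoring force.
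\end{abstract}

\begin{IEEEkeywords}
Converse Lyapunov theorem, peaking, scalability, multi-agent systems, sum-of-squares.
\end{IEEEkeywords}

\section{Introduction}

Multi-agent systems (MASs) such as vehicle formations are expected to keep working while links change and agents are added. Consensus guarantees that tracking errors eventually vanish. Safety also requires that no single error becomes large in the meantime. Bounds of this kind that do not depend on the number $N$ of agents are the subject of string stability and scalable input-to-state stability \cite{swaroop,besselink}. Other obstacles to scaling are described in \cite{bamieh,tegling}.

Convergence under jointly connected topology is known for single integrators \cite{jadbabaie,moreau}, for passive linear agents \cite{scardovi}, and for some exponentially unstable agents \cite{chen}. Many proofs use a sum of identical quadratic forms, one for each agent. Zhang, Wang and Wang \cite{source} replaced the quadratic form by a polynomial $V$. They linked $V$ to a nonlinear coupling through an inequality that involves neither the graph nor $N$, and searched for $V$ by sum-of-squares (SOS) programming.

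However, it has not been clear what a higher degree achieves. For first-order MASs, a coupling that passes the test of \cite{source} always has a quadratic certificate as well (Remark~\ref{r:quad}). The difference lies in the transient. A quadratic certificate allows the energy of all agents to gather in one of them, whose error then grows by a factor of order $N^{1/2}$. A certificate of degree $p$ allows only $N^{1/p}$. The question is whether the converse holds: if no certificate of high degree exists, must some network exhibit large errors?

The closest results known to us do not answer this. Converse theorems for switched systems \cite{mason} treat one network at a time and give a function of the whole network state. Aminzare and Sontag \cite{aminzare} showed that contraction in a diagonally weighted $p$-norm survives diagonal diffusion, which is a sufficient condition. Cialdea and Maz'ya \cite{cialdea} and Carbonaro and Dragi\v{c}evi\'c \cite{carbonaro} related $L^p$ contractivity of diffusions with complex coefficients to a Hessian inequality for $|x|^p$. There the candidate function is prescribed, and its failure does not exclude other candidates.

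In this article, we prove the converse. Let $\Pi(N)$ be the worst-case peaking factor over all topologies, weights and leader motions, and let $p^*$ be the supremum of the degrees of certificates. For passive, completely reducible systems with a linear drift and a $C^1$ coupling, Theorem~\ref{t:main} gives
\[
\lim_{N\to\infty}\frac{\log\Pi(N)}{\log N}=\frac1{p^*}.
\]
No symmetry of the coupling and no particular form of the certificate is assumed. Under the same assumptions, Theorem~\ref{t:rigid} shows that a first-order coupling causes power-law peaking unless it splits into scalar couplings. Theorem~\ref{t:sos} gives a complete SOS hierarchy for $p^*$ for first-order polynomial couplings that are strongly monotone, also at infinity. Theorem~\ref{t:second} computes $p^*$ for scalar passive second-order agents with a restoring force.

Section~\ref{s:pre} formulates the problem. Section~\ref{s:main} contains the theorems and their proofs. Section~\ref{s:ex} gives two examples, and Section~\ref{s:con} concludes.

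\emph{Notations}: $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product. For $x\in(\R^n)^N$, $\|x\|_q$ is the $\ell^q$ norm of $(\|x_1\|,\ldots,\|x_N\|)$. The same symbols denote induced norms. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and the Jacobian of $h$ is $h'$. Positive constants $c,C$ may change from line to line and never depend on $N$. We set $1/\infty=0$ and $1/0=\infty$.

\section{Preliminaries}
\label{s:pre}

A graph on $N$ followers and one leader is given by weights $A_{ij}=A_{ji}\ge0$ between followers and weights $d_i\ge0$ to the leader. Its matrix is $G=L+\mathrm{diag}\{d_1,\ldots,d_N\}$, where $L$ is the Laplacian of $(A_{ij})$. A \emph{jointly connected topology} is a signal $\sigma$ that switches among finitely many graphs with a positive dwell time, such that the union graph is connected on each of a sequence of contiguous intervals of bounded length covering $[0,\infty)$. Every finite schedule of graphs is the beginning of such a topology: append a connected graph and repeat periodically.

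Consider followers and a leader with states in $\R^n$,
\begin{equation}
\dot z_i=Fz_i+w(t)+u_i,\qquad \dot z_\gamma=Fz_\gamma+w(t),
\label{e:mas}
\end{equation}
where $w$ is a piecewise continuous common input. The protocol is
\begin{equation}
u_i=\sum_jA^\sigma_{ij}\big(h(z_j)-h(z_i)\big)+d_i^\sigma\big(h(z_\gamma)-h(z_i)\big),
\label{e:prot}
\end{equation}
with $h\in C^1(\R^n,\R^n)$. The first-order system of \cite{source} is the case $F=0$, $w=0$. Write $\omega_i=z_i-z_\gamma$ and $\cH=\{h'(\gamma):\gamma\in\R^n\}$.

\begin{definition}
The \emph{peaking factor} $\Pi(N)$ is the supremum of $\|\omega(t)\|_\infty/\|\omega(0)\|_\infty$ over all jointly connected topologies with $N$ followers, all inputs $w$, all initial states with $\omega(0)\neq0$, and all $t\ge0$.
\end{definition}

The function $\Pi$ is nondecreasing, since an added follower with zero error can stay isolated until time $t$.

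\begin{definition}
A \emph{certificate of degree} $p\ge2$ is a positive definite $V\in C^1(\R^n)$ with $V(sx)=|s|^pV(x)$ for $s\in\R$, such that for all $x,\alpha,\beta,\gamma\in\R^n$,
\begin{gather}
\ip{\nabla V(x)}{Fx}\le0,\label{e:drift}\\
\ip{\nabla V(\alpha-\gamma)-\nabla V(\beta-\gamma)}{h(\alpha)-h(\beta)}\ge0.\label{e:three}
\end{gather}
The supremum of the degrees of certificates is denoted by $p^*$.
\end{definition}

Inequality \eqref{e:three} is the non-strict form of \cite[Assumption~1]{source}. The degree need not be an integer.

\begin{lemma}
\label{l:equiv}
For $V\in C^1(\R^n)$ and a matrix $H$, the inequality
\begin{equation}
\ip{\nabla V(x)-\nabla V(y)}{H(x-y)}\ge0\quad\forall x,y
\label{e:two}
\end{equation}
is equivalent to
\begin{equation}
\xi^\top\nabla^2V\,H\xi\ge0\quad\forall\xi
\label{e:hess}
\end{equation}
in the sense of distributions. Moreover, \eqref{e:three} holds if and only if \eqref{e:two} holds for all $H\in\cH$.
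\end{lemma}

\emph{Proof:} Each condition is preserved by translation of $V$, by mollification and by local $C^1$ limits. So we may take $V$ smooth. Letting $y\to x$ in \eqref{e:two} gives \eqref{e:hess}, and integration along a segment gives the converse. In \eqref{e:three}, take $\alpha=\beta+\epsilon\xi$, $\gamma=\beta-x$ and $\epsilon\to0$. This gives \eqref{e:hess} at $x$ for $H=h'(\beta)$. Averaging \eqref{e:two} over $H=h'(\beta+s(\alpha-\beta))$, $0\le s\le1$, gives \eqref{e:three}. \hfill$\square$

\begin{lemma}
\label{l:upper}
If a certificate of degree $p$ exists, then $\Pi(N)\le CN^{1/p}$.
\end{lemma}

\emph{Proof:} As in \cite{source}, group the terms of $\frac{d}{dt}\sum_iV(\omega_i)$ by edges. They are nonpositive by \eqref{e:three} and $\nabla V(0)=0$. The drift terms are nonpositive by \eqref{e:drift}. Hence $c\|\omega(t)\|_\infty^p\le\sum_iV(\omega_i(0))\le CN\|\omega(0)\|_\infty^p$. \hfill$\square$

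\section{Main Results}
\label{s:main}

We first prove the converse of Lemma~\ref{l:upper}. We then apply it to first-order and second-order MASs.

\subsection{Converse Theorem for General MASs}

\begin{assumption}[Passivity]
\label{a:pass}
There is $P>0$ with $PF+F^\top P\le0$ and $PH+H^\top P\ge0$ for all $H\in\cH$. Equivalently, $x^\top Px$ is a certificate.
\end{assumption}

\begin{assumption}[Complete reducibility]
\label{a:red}
$\R^n$ is a direct sum of minimal nonzero subspaces invariant under $F$ and all $H\in\cH$.
\end{assumption}

\begin{remark}
\label{r:quad}
For $F=0$, Assumption~\ref{a:pass} follows from \cite[Assumption~1]{source}. That hypothesis gives a positive definite, radially unbounded polynomial $V$ satisfying \eqref{e:three}, strictly when $\beta=\gamma\ne\alpha$. For $\alpha\ne\gamma$, the polynomial
\[
x\mapsto(\alpha-\gamma)^\top\nabla^2V(x)\big(h(\alpha)-h(\gamma)\big)
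\]
is nonnegative by Lemma~\ref{l:equiv}, and has positive mean on the segment $[0,\alpha-\gamma]$. So $P=\int_{\|x\|\le1}\nabla^2V\,dx$ satisfies $(\alpha-\gamma)^\top P(h(\alpha)-h(\gamma))>0$. The nonzero solutions of $\dot z=h(0)-h(z)$ tend to $0$, as $V$ shows, and $z^\top Pz$ decreases strictly along them. Thus $P>0$.
\end{remark}

\begin{remark}
Assumption~\ref{a:red} holds whenever there is no nontrivial common invariant subspace. This includes $h(z)=B_0C_0z$ for a minimal single-input single-output triple $(F,B_0,C_0)$. It also holds for $F=0$ and every gradient coupling, because the Jacobians are then symmetric.
\end{remark}

\begin{theorem}
\label{t:main}
Under Assumptions~\ref{a:pass} and \ref{a:red},
\begin{equation}
\lim_{N\to\infty}\frac{\log\Pi(N)}{\log N}=\frac1{p^*}.
\label{e:law}
\end{equation}
Convex certificates exist in every degree $p\in[2,p^*)$, and $\Pi(N)\le CN^{1/p^*}$. In particular, $\Pi$ is bounded if and only if $p^*=\infty$.
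\end{theorem}

A linear change of coordinates preserves $p^*$ and changes $\Pi$ by a bounded factor. We therefore take $P=I$ in the proof.

The proof uses an auxiliary system in which each agent has its own clock. Call the $N$ components of $x\in(\R^n)^N$ \emph{registers}. A \emph{circuit} of width $N$ is a finite product of the following linear maps:
\begin{itemize}
\item \emph{coupling gates} $\exp(-G\otimes H)$, where $G$ is the matrix of a graph and $H\in\cH$;
\item \emph{drift gates}, which apply $e^{sF}$ to one register, with $s\ge0$ rational, and leave the others unchanged;
\item permutations of the registers.
\end{itemize}
Let $\cT$ consist of all convex combinations of circuits of equal width. It is closed under products of equal width and under direct sums. It contains the map that averages any given set of registers, since this map is a mean of permutations. By Assumption~\ref{a:pass},
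\begin{equation}
\|T\|_2\le1\qquad\forall T\in\cT.
\label{e:l2}
\end{equation}

Fix $\delta>0$. A \emph{layer} is a circuit without drift gates, followed by $e^{\delta F}$ on a subset of the registers, possibly empty. In a real network, no agent can suspend its drift. The next lemma removes this difficulty at a cost polynomial in the number of layers.

\begin{lemma}
\label{l:pipe}
If $T$ has width $N$ and is a product of $K$ layers, then $\|T\|_\infty\le(K+1)\,\Pi\big((2K+1)N\big)$.
\end{lemma}

\emph{Proof:} Call a product of coupling gates, permutations and maps $I\otimes e^{\delta F}$ \emph{synchronous}. We first show that such a product of width $N'$ has $\infty$-norm at most $\Pi(N')$. Permutations can be moved to the end by relabeling the graphs, so we may ignore them. Any continuous piecewise linear leader path arises from $w=\dot z_\gamma-Fz_\gamma$. The linearization of the error equation at $\omega=0$ is
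\[
\dot\omega=\big(I\otimes F-G^\sigma\otimes h'(z_\gamma(t))\big)\omega .
\]
Letting the initial error tend to zero shows that its transition matrices have $\infty$-norm at most $\Pi(N')$. The empty graph gives $I\otimes e^{\delta F}$. For the gate $\exp(-G\otimes h'(\gamma))$, move the leader to $\gamma$ in time $\epsilon$ under the empty graph. Then hold it there for time $\epsilon$ under the graph $G/\epsilon$, and let $\epsilon\to0$. This proves the claim.

Now let layer $l$ of $T$ consist of the drift-free circuit $B_l$ and the drifting set $S_l$. Take $K+1$ batches of $N$ registers, and for each $l$ a buffer of $|S_l|$ registers. All start at zero. Round $t=0,\ldots,K$ proceeds as follows:
\begin{enumerate}
\item Add $x$ to batch $t$.
\item For $l=1,\ldots,K$ in turn, apply $B_l$ to batch $t$, and exchange its registers in $S_l$ with buffer $l$.
\item If $t<K$, apply $e^{\delta F}$ to all registers.
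\end{enumerate}
Let $y_l(t)$ be the content of batch $t$ after stage $l$, so that $y_0(t)=x$. For $t\ge1$, the vector $y_l(t)$ agrees with $B_ly_{l-1}(t)$ outside $S_l$, and with $(I\otimes e^{\delta F})B_ly_{l-1}(t-1)$ on $S_l$. By induction, $y_l(t)$ is the image of $x$ under the first $l$ layers whenever $t\ge l$. Thus $y_K(K)=Tx$.

By linearity, the final state is the sum of the responses to the $K+1$ additions. Each response is the image of a vector of norm $\|x\|_\infty$ under a synchronous product of width at most $(2K+1)N$. \hfill$\square$

\emph{Proof of Theorem~\ref{t:main}:} Put
\[
a=\liminf_{N\to\infty}\frac{\log\Pi(N)}{\log N}.
\]
By Lemma~\ref{l:upper}, the corresponding upper limit is at most $1/p^*\le1/2$. To prove \eqref{e:law} and the existence statement, it suffices to construct a convex certificate of each degree $p$ with $2<p<1/a$. Steps 1--5 do this.

An \emph{amplifier} is a map $T\in\cT$, with $n\times n$ blocks $T_{ji}$, together with nonempty sets $\cI$ of input registers and $\cJ$ of output registers. Its \emph{gain} and \emph{ratio} are
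\[
M=\frac1{|\cJ|}\sum_{j\in\cJ}\sum_{i\in\cI}T_{ji},\qquad r=\frac{|\cI|}{|\cJ|}.
\]
We may follow $T$ by averaging over $\cJ$, which does not change $M$. If every input holds $x$ and all other registers hold $0$, every output then receives $Mx$. By \eqref{e:l2}, $\|M\|\le r^{1/2}$.

\emph{Step 1: every amplifier satisfies $\rho(M)\le r^a$.} For $r\le1$ this follows from $r^{1/2}\le r^a$. Let $r>1$. Since drift times are rational, there are $\delta$ and $K$ such that $T$ is a convex combination of products of $K$ layers.

Build a cascade with $k$ levels. Level $l$ consists of $m_l$ disjoint copies of the amplifier, where $m_k=1$ and $m_l=\lceil rm_{l+1}\rceil$. Since $m_l|\cJ|\ge m_{l+1}|\cI|$, a permutation can fill all inputs of level $l+1$ with outputs of level $l$. Place $x$ in the inputs of level $1$ and $0$ elsewhere. The outputs of level $k$ then receive $M^kx$.

The cascade has width at most $Cr^k$, with $C$ depending on the amplifier but not on $k$. It is a convex combination of products of $kK$ layers. Lemma~\ref{l:pipe} gives
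\[
\rho(M)^k\le(kK+1)\Pi(N_k),\quad N_k=\lceil C(2kK+1)r^k\rceil .
\]
Since $\Pi$ is nondecreasing and $k^{-1}\log N_k\to\log r$, we obtain $\rho(M)\le r^a$.

\emph{Step 2: $\|M\|\le Cr^a$ uniformly over all amplifiers.} Given two amplifiers, feed $|\cI_2|$ copies of the first into $|\cJ_1|$ copies of the second. The result has gain $M_2M_1$ and ratio $r_1r_2$. So the matrices $r^{-a}M$ form a semigroup $\mathcal S$. By Step 1, their traces are at most $n$ in modulus.

We use a standard trace argument (cf.\ \cite{radjavi}). The semigroup contains $I$, $e^{sF}$ and $e^{-sH}$ for rational $s\ge0$, and every gain belongs to the unital algebra $\mathcal A$ generated by $F$ and $\cH$. Hence $\mathcal S$ spans $\mathcal A$. Suppose that $X\in\mathcal A$ and $\mathrm{tr}(YX)=0$ for all $Y\in\mathcal A$. All powers of $YX$ have zero trace, so $YX$ is nilpotent. If $Xv\ne0$ for some $v$ in a minimal invariant subspace, minimality gives $Y\in\mathcal A$ with $YXv=v$, a contradiction. By Assumption~\ref{a:red}, $X=0$.

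Choose a basis $(Y_i)$ of $\mathcal A$ inside $\mathcal S$. Then $\max_i|\mathrm{tr}(Y_iX)|$ is a norm on $\mathcal A$, and it is at most $n$ on $\mathcal S$. So $\mathcal S$ is bounded.

\emph{Step 3: for $2<q<1/a$ there is $\Gamma\ge1$ with}
\begin{equation}
\|Tx\|_q^q\le\Gamma\|x\|_q^q\qquad\forall T\in\cT,\ \forall x .
\label{e:lq}
\end{equation}
This is restricted weak-type interpolation \cite{stein}, and we give the short argument. Fix an entry position in the blocks $T_{ji}$, and let $\Theta$ be the resulting $N\times N$ matrix. Put $q'=q/(q-1)$ and $\eta=\min\{1/q-a,\,1/2-1/q\}>0$. Since $\|M\|\le C\min\{r^a,r^{1/2}\}$,
\[
|1_\cJ^\top\Theta1_\cI|\le C|\cI|^{1/q}|\cJ|^{1/q'}\min\{r,1/r\}^\eta .
\]
Let $f\ge0$ have decreasing rearrangement $f^*$, extended by zero. Then $f=\sum_m(f^*_m-f^*_{m+1})1_{\cI_m}$ with $|\cI_m|=m$. The coefficients with $2^k\le m<2^{k+1}$ sum to at most $f^*_{2^k}$. Hence, for $f,g\ge0$,
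\[
|g^\top\Theta f|\le C\sum_{k,l\ge0}2^{-\eta|k-l|}\,2^{k/q}f^*_{2^k}\,2^{l/q'}g^*_{2^l}.
\]
We have $\sum_k2^k(f^*_{2^k})^q\le2\|f\|_q^q$, and similarly for $g$. The inequalities of Young and H\"older therefore bound the right side by $C\|f\|_q\|g\|_{q'}$. Splitting signs and summing over the $n^2$ positions gives \eqref{e:lq}.

\emph{Step 4: there is an even convex function $V_0$ with $\|v\|^q\le V_0(v)\le\Gamma\|v\|^q$ and}
\begin{equation}
\sum_iV_0\big((Tx)_i\big)\le\sum_iV_0(x_i)\qquad\forall T\in\cT,\ \forall x .
\label{e:mono}
\end{equation}
The argument is modeled on the duality between catalytic conversions and additive monotones \cite{fritz}. Let $\mathcal B$ be the set of all functions on $\R^n$ that satisfy the two pointwise bounds. It is convex and compact in the product topology, and each constraint in \eqref{e:mono} is closed.

Suppose that \eqref{e:mono} has no solution in $\mathcal B$. Then some finite set of constraints has none. By strict separation, a nonnegative combination of these constraints is violated with a positive margin on all of $\mathcal B$. Its coefficients can be taken rational, and hence integer. Taking direct sums, we obtain one pair $(T,x)$ that violates \eqref{e:mono} for every function in $\mathcal B$.

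Up to order, write $x=(X,Z)$ and $Tx=(Y,Z)$, where the lists $X$ and $Y$ share no value. Choose the function equal to $\Gamma\|v\|^q$ on the values of $X$ and to $\|v\|^q$ elsewhere. This gives $\|Y\|_q^q>\Gamma\|X\|_q^q$. The list $Z$ is returned intact and can be used again. So some element of $\cT$ maps $k$ copies of $X$ and one copy of $Z$ to $k$ copies of $Y$ and one copy of $Z$. By \eqref{e:lq},
\[
k\|Y\|_q^q+\|Z\|_q^q\le\Gamma\big(k\|X\|_q^q+\|Z\|_q^q\big),
\]
which fails for large $k$.

Thus a solution exists, and its even part is also a solution. Averaging two registers shows that it is midpoint convex. Being locally bounded, it is convex.

\emph{Step 5: construction of the certificate.} Given $2<p<1/a$, choose $q\in(p,1/a)$ and set
\begin{equation}
\begin{aligned}
W(x)&=\min_y\big\{V_0(y)+\tfrac12\|x-y\|^2\big\},\\
U(x)&=\int_0^\infty W(sx)\,s^{-p-1}ds .
\end{aligned}
\label{e:WU}
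\end{equation}
The Moreau envelope $W$ is convex and has a Lipschitz gradient \cite{jjmoreau}. It is even and positive definite. If $y_i$ is the minimizer for $x_i$, then \eqref{e:l2} and \eqref{e:mono} give
\begin{align*}
\sum_iW((Tx)_i)&\le\sum_iV_0((Ty)_i)+\tfrac12\|T(x-y)\|_2^2\\
&\le\sum_iW(x_i).
\end{align*}
Moreover, $0\le W(x)\le C\min\{\|x\|^q,\|x\|^2\}$. By convexity,
\begin{equation}
\|\nabla W(x)\|\le C\min\{\|x\|^{q-1},\|x\|\}.
\label{e:grad}
\end{equation}
Since $2<p<q$, the function $U$ is finite and $C^1$. It is convex, even, positive definite and homogeneous of degree $p$, and it satisfies \eqref{e:mono}. Differentiating \eqref{e:mono} at zero duration gives \eqref{e:drift} for a drift gate and \eqref{e:two} for a gate with one edge. By Lemma~\ref{l:equiv}, $U$ is a certificate.

\emph{Step 6: the bound $\Pi(N)\le CN^{1/p^*}$.} For $p^*=2$, use Lemma~\ref{l:upper}. Otherwise, let $U_p$ be the certificate from Step 5. Then $U_p^{1/p}$ is a norm, and each $T\in\cT$ is nonexpansive in the $\ell^p$ sum of this norm.

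Restrict the norm to one summand in Assumption~\ref{a:red}, and scale it to have maximum $1$ on the Euclidean unit sphere of that summand. Along a sequence $p\uparrow p^*$, it converges to a nonzero seminorm by the Arzel\`a--Ascoli theorem. Nonexpansiveness passes to the limit. So the kernel of the seminorm is invariant under $e^{sF}$ and $e^{-sH}$, and is zero by minimality. Let $\nu$ be the $\ell^{p^*}$ combination of these norms over the summands. Every $T\in\cT$ is then nonexpansive in the norm
\begin{equation}
\omega\mapsto\big\|\big(\nu(\omega_1),\ldots,\nu(\omega_N)\big)\big\|_{\ell^{p^*}}.
\label{e:ext}
\end{equation}
Hence $I\otimes F$ and all matrices $-G\otimes H$ have nonpositive matrix measure in this norm. By the integral mean value formula, each solution of the nonlinear error equation satisfies $\dot\omega=\Lambda(t)\omega$, with $\Lambda(t)$ in the closed convex cone generated by these matrices. The matrix measure is sublinear and continuous, so \eqref{e:ext} is nonincreasing along solutions. The bound follows. \hfill$\square$

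\begin{remark}
\label{r:scope}
The leader moves in Lemma~\ref{l:pipe} only to select a Jacobian. If all Jacobians are positive multiples of $h'(0)$, as for linear $h$, then \eqref{e:law} also holds with the leader at rest at the origin. For other couplings and a resting leader, only the upper bound is claimed. If $F=0$, slowing time shows that $\Pi$ is unchanged by positive upper bounds on the weights and on $\|w\|$, or by a lower bound on the dwell time. No common bound on the length of the connectivity intervals is imposed.
\end{remark}

\subsection{Peaking Verification for First-order MASs}

In this subsection, $F=0$. Call $h$ \emph{decoupled} if there are a basis $\varphi_1,\ldots,\varphi_n$ of linear functionals and scalar functions $g_k$ such that $\varphi_k(h(z))=g_k(\varphi_k(z))$ for all $z$ and $k$.

\begin{theorem}
\label{t:rigid}
Let $F=0$, and let Assumptions~\ref{a:pass} and \ref{a:red} hold. Then $\Pi$ is bounded if and only if $h$ is decoupled. Otherwise, $p^*<\infty$ and $\Pi(N)=N^{1/p^*+o(1)}$.
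\end{theorem}

\emph{Proof:} If $h$ is decoupled, each value of $g_k'$ is a real eigenvalue of a Jacobian, so $g_k'\ge0$. Then $\sum_k|\varphi_k(x)|^p$ is a certificate for every $p\ge2$, and $\Pi$ is bounded by Theorem~\ref{t:main}.

Conversely, let $p^*=\infty$ and take $\nu$ from Step 6. We argue as for invariant regions of diffusion systems \cite{chueh}. Let $\nu$ be differentiable at $x$, with $\nu(x)=1$, and put $\varphi=\nabla\nu(x)^\top$. If $\nu(y)\le1$, a gate with one edge keeps $x$ and $y$ in the unit ball of $\nu$. Therefore $\varphi H(y-x)\le0$ for all such $y$ and all $H\in\cH$. The normal cone of the ball at $x$ is the ray through $\varphi$, so $\varphi H$ is a multiple of $\varphi$. Thus $\varphi h(z)$ is constant on each hyperplane $\varphi z=\mathrm{const}$.

These functionals span the dual space. Otherwise, the Lipschitz function $\nu$ would have zero derivative almost everywhere in some direction, which is impossible for a norm. So $h$ is decoupled. \hfill$\square$

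We next show that $p^*$ can be approached by automated synthesis.

\begin{assumption}
\label{a:strong}
$F=0$, the coupling $h$ is a polynomial of degree $2\ell+1$, and there is $P>0$ such that
\[
\xi^\top Ph'(\gamma)\xi\ge(1+\|\gamma\|^2)^\ell\|\xi\|^2\qquad\forall\gamma,\xi .
\]
\end{assumption}

For $y=(y_0,\bar y)\in\R^{1+n}$, define the polynomial matrix $\hat H(y)=y_0^{2\ell}h'(\bar y/y_0)$. Similarly to the rational Lyapunov functions of \cite{ahmadi}, we seek $V(x)=\|x\|^{p-2k}R(x)$, where $R$ is a form of degree $2k$. With $m=p-2k$, the Hessian of $V$ on the unit sphere is
\begin{align*}
S_R(x)={}&\nabla^2R+m\big(x\nabla R^\top+\nabla R\,x^\top\big)\\
&+mR\big(I+(m-2)xx^\top\big).
\end{align*}
Let $\Sigma$ be the set of polynomials in $(x,y,\xi)$ that are SOS modulo the ideal generated by $\|x\|^2-1$, $\|y\|^2-1$ and $\|\xi\|^2-1$. Consider the conditions
\begin{equation}
R(x)-1\in\Sigma,\qquad \xi^\top S_R(x)\hat H(y)\xi\in\Sigma .
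\label{e:sos}
\end{equation}
For fixed $p$, $k$ and degrees of the multipliers, this is a semidefinite program whose size does not depend on $N$.

\begin{theorem}
\label{t:sos}
Under Assumption~\ref{a:strong} alone, \eqref{e:law} holds. If $2<p<p^*$, then \eqref{e:sos} is feasible for all large $k$. If $p>p^*$, it is infeasible for every $k$.
\end{theorem}

The proof needs certificates that are smooth and strict. They can be obtained with an arbitrarily small loss of degree.

\begin{lemma}
\label{l:strict}
Let $\mathcal K$ be a compact set of matrices with $H+H^\top>0$, and let $2<p<q$. Let $V_0\in C^1$ be convex, even, positive definite and homogeneous of degree $q$, and let it satisfy \eqref{e:two} on $\mathcal K$. Then there is an even positive definite $V$, homogeneous of degree $p$ and smooth away from $0$, with $\xi^\top\nabla^2V(x)H\xi>0$ for all $x,\xi\ne0$ and $H\in\mathcal K$.
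\end{lemma}

\emph{Proof:} Define $W$ and $U$ by \eqref{e:WU}. Substituting $H^{-1}\xi$ for $\xi$ in \eqref{e:hess} shows that $V_0$ also satisfies \eqref{e:two} for $H^{-1}$. The gradient $g=\nabla W(x)$ obeys $g=\nabla V_0(x-g)$. Thus, for two points $x,\tilde x$ and $B\in\{H,H^{-1}\}$,
\[
\ip{g-\tilde g}{B(x-\tilde x)}\ge\ip{g-\tilde g}{B(g-\tilde g)}\ge c\|g-\tilde g\|^2 .
\]
So the bounded symmetric matrix $S=\nabla^2W$ satisfies, almost everywhere,
\begin{equation}
\xi^\top SH\xi\ge c\big(\|S\xi\|^2+\|SH\xi\|^2\big).
\label{e:slack}
\end{equation}
Since $S\ge0$, monotone convergence shows that the distributional Hessian of $U$ is the locally integrable function $\int_0^\infty S(sx)s^{1-p}ds$.

Let $\|\xi\|=1$ and $1/2<\|x\|<2$, and put $Q=\xi^\top\nabla^2U(x)H\xi\ge0$. Let $\zeta\in\{\xi,H\xi\}$ and $0<\tau<1$. By \eqref{e:grad}, $|\ip{\nabla W(tx)}{\zeta}|\le Ct^{q-1}$ for $t\le\tau$. For $t>\tau$ and almost every $x$,
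\[
|\ip{\nabla W(tx)}{\zeta}|\le C\tau^{q-1}+2\int_\tau^t\|S(sx)\zeta\|\,ds .
\]
Integrate these bounds against $t^{-p}dt$. Then apply the Cauchy--Schwarz inequality for the finite measure $s^{1-p}ds$ on $(\tau,\infty)$, and use \eqref{e:slack}. This gives
\[
E:=|\ip{\nabla U}{\xi}|+|\ip{\nabla U}{H\xi}|\le C\tau^{q-p}+C_\tau Q^{1/2},
\]
with $C$ independent of $\tau$.

The function $Z=U^{1-2/p}\|x\|^2$ is homogeneous of degree $p$. Its Hessian is the sum of $2U^{1-2/p}I$, a positive multiple of $\nabla^2U$, and rank-one terms that have $\nabla U$ as one factor and a bounded vector as the other. Hence $\xi^\top\nabla^2Z\,H\xi\ge c_0-CE$ for some $c_0>0$. Fix $\tau$ so small that this is at least $c_0/2-C'Q^{1/2}$. For large $\lambda$, the function $V_1=\lambda U+Z$ then satisfies
\[
\xi^\top\nabla^2V_1H\xi\ge\lambda Q-C'Q^{1/2}+c_0/2\ge c_0/4
\]
almost everywhere on the annulus, uniformly in $\xi$ and $H$.

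It remains to smooth $V_1$. Let $\phi_\epsilon$ be a radial mollifier of radius $\epsilon$. Let $\chi\ge0$ be smooth and supported in $(1,2)$, with $\int\chi(t)\,dt/t=1$. Set
\[
V(x)=\int_0^\infty\chi(\|x\|/s)\,(V_1*\phi_{\epsilon s})(x)\,\frac{ds}s .
\]
This function is even, positive definite, homogeneous of degree $p$, and smooth away from $0$. Consider $\xi^\top\nabla^2V H\xi$ on the unit sphere, with $\epsilon<1/2$. The term with no derivative on $\chi$ is at least $c_0/4$. The other terms tend to zero uniformly as $\epsilon\to0$, because $V_1\in C^1$ and $\int\chi(\|x\|/s)\,ds/s$ is constant. \hfill$\square$

\emph{Proof of Theorem~\ref{t:sos}:} For $p>2$, a solution of \eqref{e:sos} gives a positive definite $C^2$ function satisfying \eqref{e:hess} on $\cH$. This is a certificate, so $p\le p^*$.

For the other statements, let $\mathcal K=\{\hat H(y):\|y\|=1\}$. It is compact and generates the same closed cone as $\cH$. Choose coordinates with $P=I$, so that $H+H^\top>0$ on $\mathcal K$. In a suitable orthonormal basis, all $H\in\cH$ are block upper triangular, and each family of diagonal blocks is irreducible. Let $H^\circ$ be the block diagonal part of $H$. On block triangular matrices, the map $H\mapsto H^\circ$ is an algebra homomorphism. It preserves spectra and positivity of the symmetric part.

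The gains of the amplifiers built from $\cH^\circ$ are therefore the matrices $M^\circ$. Step 1 did not use Assumption~\ref{a:red}, so $\rho(M^\circ)=\rho(M)\le r^a$. Steps 2--5 use only this bound, \eqref{e:l2} and complete reducibility, so they apply to $\cH^\circ$. For each $q\in(2,1/a)$, they give a function of degree $q$ that meets the hypotheses of Lemma~\ref{l:strict} on $\mathcal K^\circ$. For each $p\in(2,1/a)$, we thus obtain $V$ of degree $p$ satisfying \eqref{e:hess} strictly on $\mathcal K^\circ$.

Put $\Delta=\mathrm{diag}\{I,\epsilon I,\epsilon^2I,\ldots\}$. As $\epsilon\to0$, $\Delta^{-1}H\Delta\to H^\circ$ uniformly on $\mathcal K$. So for small $\epsilon$, the function $V(\Delta^{-1}x)$ satisfies \eqref{e:hess} strictly on $\mathcal K$ and is a certificate. Hence $p^*\ge1/a$, and Lemma~\ref{l:upper} gives \eqref{e:law}.

Return to the original coordinates, and approximate this certificate in $C^2$ on the unit sphere by an even polynomial. Multiplying its terms by powers of $\|x\|^2$ gives a form $R$ of any large degree $2k$. After scaling $R$, both polynomials in \eqref{e:sos} are strictly positive on the product of the three spheres. By Schm\"udgen's theorem \cite{schmudgen}, a polynomial that is strictly positive on a compact real algebraic set is SOS modulo the ideal generated by the defining equations. So \eqref{e:sos} holds. \hfill$\square$

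\begin{remark}
Under Assumption~\ref{a:strong}, every exponent in $(1/p^*,1/2)$ is certified at a finite level of \eqref{e:sos}, and every exponent below $1/p^*$ is exceeded by actual networks. We give no bound on the level that is needed.
\end{remark}

\subsection{Peaking Verification for Second-order MASs}

Consider scalar agents
\begin{equation}
\ddot x_i+b\dot x_i+\kappa x_i=u_i,\qquad y_i=\dot x_i+kx_i,
\label{e:second}
\end{equation}
with $\kappa>0$ and $0\le k\le b$. The leader obeys the same equation without control. The input is
\[
u_i=\sum_jA_{ij}^\sigma\big(g(y_j)-g(y_i)\big)+d_i^\sigma\big(g(y_\gamma)-g(y_i)\big),
\]
where $g\in C^1$ and $g'>0$. Unlike the second-order agents of \cite{source}, these agents have their own restoring force. Put $m=b-k$ and $e=\kappa-km$. In the coordinates $z=(x,y)$, the system has the form \eqref{e:mas}, \eqref{e:prot} with
\[
F=\begin{bmatrix}-k&1\\-e&-m\end{bmatrix},\qquad h(z)=\begin{bmatrix}0\\g(y)\end{bmatrix}.
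\]
Define
\[
\mu_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.
\]
This constant also occurs in the study of the numerical index of the plane $\ell^p$ space \cite{martin}. It is continuous and strictly increasing in $p\ge2$, with $\mu_2=0$ and $\mu_p\to1$ as $p\to\infty$.

\begin{theorem}
\label{t:second}
For system \eqref{e:second}, $\Pi$ is bounded if and only if $\kappa\le2km$. Otherwise, $\Pi(N)=N^{1/p^*+o(1)}$, where $p^*\ge2$ is the unique solution of
\[
\mu_{p^*}=\sqrt{\frac{km}{\kappa-km}} .
\]
The same statements hold when the leader rests at the origin.
\end{theorem}

\emph{Proof:} If $\kappa\le2km$, then $km>0$ and $|e|\le km$. Let $X_i=k(x_i-x_\gamma)$ and $Y_i=y_i-y_\gamma$. Then
\[
\dot X_i=k(Y_i-X_i),\qquad \dot Y_i=-(e/k)X_i-mY_i+u_i .
\]
We have $Y_iu_i\le0$ whenever $|Y_i|$ is maximal. So $\max_i\max\{|X_i|,|Y_i|\}$ is nonincreasing, and $\Pi$ is bounded.

Let $\kappa>2km$, so that $e>km\ge0$. Then $ex^2+y^2$ is a certificate. The only lines invariant under $\cH$ are the axes, and neither is invariant under $F$. So Theorem~\ref{t:main} and Remark~\ref{r:scope} apply, and it remains to find $p^*$.

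Inequality \eqref{e:two} reads
\[
\big(\partial_yV(x,y)-\partial_yV(\tilde x,\tilde y)\big)(y-\tilde y)\ge0 .
\]
Letting $\tilde y\to y$ from both sides shows that $\partial_yV$ does not depend on $x$. Up to a factor, every certificate is therefore $\lambda|x|^p+|y|^p$ with $\lambda>0$. Each such function satisfies \eqref{e:two}. Condition \eqref{e:drift} becomes
\begin{equation}
\lambda|x|^{p-2}x(y-kx)-|y|^{p-2}y(ex+my)\le0 .
\label{e:pd}
\end{equation}

Let $p>2$. If $k=0$, then \eqref{e:pd} fails for $y=1$ and large $x$. If $m=0$, it fails for $x=1$ and large $-y$. Thus $p^*=2$ when $km=0$.

If $km>0$, put $\mu=\sqrt{km/e}<1$, $x=\mu X/k$ and $\psi(X,y)=|X|^{p-2}X(y-\mu X)$. After rescaling $\lambda$, inequality \eqref{e:pd} is
\[
\lambda\psi(X,y)+\psi(y,-X)\le0 .
\]
The substitution $(X,y)\mapsto(y,-X)$ exchanges the two values of $\psi$. Adding the two inequalities shows that if some $\lambda$ works, then $\lambda=1$ works. For $\lambda=1$, the condition is
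\[
Xy\big(|X|^{p-2}-|y|^{p-2}\big)\le\mu\big(|X|^p+|y|^p\big).
\]
It holds for all $X,y$ exactly when $\mu_p\le\mu$. \hfill$\square$

\section{Examples}
\label{s:ex}

First, we use the cubic velocity coupling synthesized in \cite{source} as a first-order coupling:
\[
h(v)=\begin{bmatrix}9.5154v_1^3+1.7914v_1v_2^2+6.0926v_1\\
9.4734v_2^3+1.6446v_1^2v_2+5.5437v_2\end{bmatrix}.
\]
Its Jacobian $H$ has $1/18\le H_{11}/H_{22}\le18$. The Cauchy--Schwarz inequality gives $H_{11}H_{22}\ge900v_1^2v_2^2$, so $|H_{12}|,|H_{21}|\le0.12\sqrt{H_{11}H_{22}}$. It follows that Assumption~\ref{a:strong} holds with $P=I$. The matrix $h'(0)$ is diagonal with distinct entries, while $h'(1,1)$ has no zero entry. Hence $\cH$ is irreducible and $h$ is not decoupled. By Theorem~\ref{t:rigid}, $p^*<\infty$.

Now let $S$ be the Hessian of $V=x_1^4+\frac12x_1^2x_2^2+x_2^4$ at $x\ne0$. It has $1/12\le S_{11}/S_{22}\le12$ and $|S_{12}|\le\frac2{13}\sqrt{S_{11}S_{22}}$. Scale both matrices so that $S_{11}S_{22}=H_{11}H_{22}=1$. The diagonal entries of $SH$ are then positive, with product at least $0.72$. The sum of its off-diagonal entries has modulus at most
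\[
0.12\cdot\tfrac{13}{\sqrt{12}}+\tfrac2{13}\cdot\tfrac{19}{\sqrt{18}}<1.15 .
\]
Since $1.15^2<4\cdot0.72$, $V$ is a certificate. The peaking factor of this coupling therefore grows as a power of $N$, with exponent in $(0,1/4]$.

Second, consider \eqref{e:second} with $b=2$ and $k=1$. Peaking is bounded exactly when $\kappa\le2$. Since $\mu_4=1/\sqrt8$, the value $\kappa=9$ gives $\Pi(N)=N^{1/4+o(1)}$, and a quartic certificate is optimal. Coupling through the velocity alone, $k=0$, gives $\Pi(N)=N^{1/2+o(1)}$ however large the damping $b$ is.

\section{Conclusion}
\label{s:con}

For passive, completely reducible MASs, the worst-case peaking exponent is the reciprocal of the supremum of the degrees of Lyapunov certificates. Sums of identical single-agent functions thus lose nothing at the level of exponents. This led to a characterization of bounded peaking for first-order MASs in that class, a complete SOS hierarchy under Assumption~\ref{a:strong}, and an explicit exponent for the second-order agents \eqref{e:second}.

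Three questions remain open: the exponent for a general nonlinear coupling with a resting leader, the validity of \eqref{e:law} when neither Assumption~\ref{a:red} nor Assumption~\ref{a:strong} holds, and the size of the factor $N^{o(1)}$.

\end{document}
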